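\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Separating Probabilities from Actions, Briefly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who hold different evidence can tell each other what they believe, or only what they would do. Shi et al.\ (2026) separated these two kinds of conversation on a chained-parity task: probabilities reach the full-information posterior, with an explicit gain in every round, while actions can get stuck after one bit. How little is needed to prove this? We give a shorter proof of the full result. Pairing the inputs that differ in one bit identifies every posterior in both conversations. The loss formula then follows from the distance between consecutive messages, with no appeal to orthogonality of parities. We also give a short proof of the accompanying theorem on post-hoc calibration. Finally, the argument shows exactly what is required of the task's weights, and yields instances of the separation whose messages have logarithmic length.
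\end{abstract}

\section{Introduction}

When two agents cannot pool their observations, the quality of their joint decision depends on what they say instead. A recommended action reports which side of a threshold the speaker's belief lies on. A probability also reports how far it lies from the threshold, and the listener may need that distance to interpret its own evidence.

\citet{shi2026} make this precise with a \emph{chained-parity} task, in which two agents hold alternate bits of a string and the label depends on the parities of its prefixes. Their main theoretical result is that probability messages absorb one parity per round, whereas action messages can repeat the first bit forever. Their proof computes the posteriors one parity at a time, and then finds the losses by a separate second-moment calculation. This leads us to ask:

\begin{center}
\emph{Can the messages and their losses be read off from a single step of the conversation?}
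\end{center}

\subsection{Our contributions}

We show that they can. Our proof has two ingredients:
\begin{enumerate}
\item \textit{Flip one bit.} The speaker in round $k$ cannot tell apart two inputs that differ only in bit $k+1$. Averaging the label probability over these two inputs already gives the speaker's posterior.
\item \textit{Compare consecutive messages.} From the speaker's point of view, the new message is the mean of the label, and the old message is a constant that misses this mean by exactly the $k$th weight. The loss therefore drops by the square of that weight.
\end{enumerate}

We obtain three results. First, we prove both halves of the separation under the original hypotheses (Theorems~\ref{thm:prob} and~\ref{thm:action}); the complete argument is Appendix~\ref{app:separation}. Second, we prove the post-hoc calibration guarantee without using parities (Theorem~\ref{thm:cal}). These three statements are due to \citet{shi2026}, and we keep their numbering. Third, we weaken the assumption on the weights to a necessary and sufficient condition, which even equal weights satisfy (Proposition~\ref{prop:weights}).

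The original proof is already elementary, so we say exactly what is saved. We retain its induction on rounds, its decoding of the previous message, and its observation that an unseen bit cancels the later terms. The first ingredient replaces its lemma on independent $\sigma$-algebras, applied parity by parity, with an average of two numbers. The second replaces its whole loss calculation with one line inside the induction. That calculation decomposes the loss around the full-information posterior, expands the squared remainder as a double sum, shows that distinct parities are orthogonal, and subtracts the formulas for adjacent rounds. We also need no separate computation for round one in either protocol.

Both ingredients are classical tools. Appendix~\ref{app:related} gives their sources and discusses other related work.

\section{Preliminaries}

Alice observes $x_A$, Bob observes $x_B$, and both want to predict a label $a^\star\in\{0,1\}$. All random variables take finitely many values, and we condition only on values of positive probability. We say that $Z$ \emph{determines} $W$ if $W$ is a function of $Z$.

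\medskip\noindent\textbf{Communication protocol.}
There are $K$ rounds. The speaker $\sigma(k)$ is Alice for odd $k$ and Bob for even $k$. Under \emph{probability communication}, the messages are
\[
p_0:=\tfrac12,\qquad p_k:=\E[a^\star\mid x_{\sigma(k)},p_{k-1}].
\]
Under \emph{action communication}, they are
\[
\hat a_k:=\mathbf 1\{\tilde p_k\ge\tfrac12\},\qquad\text{where}\quad
\tilde p_k:=\E[a^\star\mid x_{\sigma(k)},\hat a_1,\ldots,\hat a_{k-1}].
\]

\noindent\textbf{Losses.}
The squared loss of a forecast $q$ is $L(q):=\E[(a^\star-q)^2]$. Recall that if $Y$ has mean $\mu$ and $t$ is a constant, then expanding the square gives
\begin{equation}\label{eq:shift}
\E[(Y-t)^2]=\E[(Y-\mu)^2]+(\mu-t)^2.
\end{equation}
A loss is \emph{strictly proper} if, for every Bernoulli label, the label's mean is the unique forecast of least expected loss.

\medskip\noindent\textbf{Calibration.}
We use the notion of \citet{collina2025}, in the form adopted by \citet{shi2026}.

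\begin{definition}[Conversation calibration]
Forecasts $q_1,\ldots,q_K$ are \emph{conversation calibrated} if $\E[a^\star\mid q_k,q_{k-1}]=q_k$ for $1\le k\le K$, where $q_0:=\tfrac12$.
\end{definition}

\section{Why do probabilities outperform actions?}\label{sec:separation}

This section states the separation. In both protocols, the speaker's posterior will be a partial sum that stops just before a bit the speaker cannot see.

\medskip\noindent\textbf{Chained-parity task.}
Draw $b=(b_1,\ldots,b_K)$ uniformly from $\{-1,+1\}^K$, and set $x_A:=(b_1,b_3,\ldots)$ and $x_B:=(b_2,b_4,\ldots)$. Fix positive weights $\alpha_1,\ldots,\alpha_K$ with sum less than $1/2$. For $0\le k\le K$, write
\[
S_k:=b_1b_2\cdots b_k,\qquad m_k:=\frac12+\sum_{j=1}^k\alpha_jS_j,
\]
so that $S_0=1$ and $m_0=\tfrac12$. Given $b$, the label $a^\star$ equals $1$ with probability $p^\star:=m_K$. An observer who saw all of $b$ would choose the action $h^\star:=\mathbf 1\{p^\star\ge\tfrac12\}$.

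\medskip\noindent\textbf{Progress with probabilities.}
The positive half of the separation assumes that partial sums can be decoded, as they can when $\alpha_j=2^{-j-1}$.

\begin{assumption}\label{ass:distinct}
For every $k\le K$, the partial sum $m_k$ determines $(S_1,\ldots,S_k)$.
\end{assumption}

\begin{theorem}[Probabilities reach the full-information posterior]\label{thm:prob}
Under Assumption~\ref{ass:distinct}, for every $1\le k\le K$,
\[
p_k=m_k,\qquad L(p_{k-1})-L(p_k)=\alpha_k^2,\qquad L(p_k)-L(p^\star)=\sum_{j>k}\alpha_j^2.
\]
In particular, the last message is $p^\star$, and its loss is the full-information Bayes risk.
\end{theorem}

\noindent\textit{Proof sketch.}
The speaker can compute $m_k$, and flipping the unseen bit $b_{k+1}$ reflects $p^\star$ about $m_k$. So $m_k$ is the posterior, and the previous message misses it by $\alpha_k$.

\medskip\noindent\textbf{Stalling with actions.}
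The negative half does not need Assumption~\ref{ass:distinct}.

\begin{theorem}[Actions repeat the first bit]\label{thm:action}
If $K\ge2$ and $\alpha_1>\alpha_2$, then $\hat a_k=\mathbf 1\{b_1=+1\}$ in every round. For $K=3$ and $\alpha=(0.20,0.15,0.10)$, we have $\Pr(\hat a_k\ne h^\star)=1/4$ in every round.
\end{theorem}

\noindent\textit{Proof sketch.}
While only $b_1$ is public, flipping $b_2$ shows that Alice's posterior is $m_1$, and flipping $b_3$ shows that Bob's is $m_2$. Both recommend the action already announced.

\section{Why does calibration repair biased reports?}\label{sec:calibration}

\citet{shi2026} also consider a speaker who receives the correct message $p_{k-1}$ but reports
\begin{equation}\label{eq:bias}
\hat p_k=\tfrac12+c\,(p_k-\tfrac12)+\lambda\,(p_{k-1}-\tfrac12),
\end{equation}
where $c>0$ and $\lambda\in\mathbb R$ are such that $\hat p_k\in[0,1]$. Here $c$ rescales the speaker's confidence and $\lambda$ models deference to the other agent. A predictor trained on the two messages undoes both effects.

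\begin{theorem}[Post-hoc calibration restores the posterior]\label{thm:cal}
Let $Z=(\hat p_k,p_{k-1})$. Let $g_k$ minimize the expected value of a strictly proper loss for predicting $a^\star$ from $Z$, over a class that contains $z\mapsto\E[a^\star\mid Z=z]$. Then
\[
g_k(Z)=\E[a^\star\mid Z]=p_k
\qquad\text{and}\qquad
\E[a^\star\mid g_k(Z),p_{k-1}]=g_k(Z).
\]
If every report is corrected in this way before it is passed on, the corrected messages are $p_1,\ldots,p_K$. They are conversation calibrated, and under Assumption~\ref{ass:distinct} they satisfy the conclusions of Theorem~\ref{thm:prob}.
\end{theorem}

\noindent\textit{Proof sketch.}
The pair $Z$ reveals the speaker's posterior and contains nothing the speaker does not know, so it leads to the same posterior. See Appendix~\ref{app:calibration}.

\section{Which weights allow full aggregation?}\label{sec:weights}

Assumption~\ref{ass:distinct} forces the round-$k$ message to take $2^k$ values, so it takes as many bits to send as the prefix itself. The proof of Theorem~\ref{thm:prob} needs much less.

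\begin{proposition}[One parity is enough]\label{prop:weights}
The conclusions of Theorem~\ref{thm:prob} hold if and only if
\begin{equation}\label{eq:decode}
(x_{\sigma(k)},m_{k-1})\text{ determines }S_k\qquad\text{for every }1\le k\le K.
\end{equation}
Condition~\eqref{eq:decode} holds whenever all the weights are odd integer multiples of a common $\delta>0$.
\end{proposition}

\noindent\textit{Proof sketch.}
For such weights, the previous message reveals the product of the other agent's bits so far, and the speaker holds the remaining factors of $S_k$. See Appendix~\ref{app:weights}.

\medskip\noindent\textbf{A separation with short messages.}
Take $K\ge5$ and $\alpha=(3\delta,\delta,\ldots,\delta)$ with $0<\delta<1/(2K+4)$. Probability communication reaches $p^\star$, although $p_k$ takes at most $k+3$ values and so fits in $\lceil\log_2(k+3)\rceil$ bits. Action communication stalls by Theorem~\ref{thm:action}. Its decision differs from $h^\star$ when, for example, $b_2=-1$ and all later bits are $+1$, since then $b_1(p^\star-\tfrac12)=(4-K)\delta<0$.

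\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Agreement and squared loss.}
The study of agents who exchange posteriors goes back to \citet{aumann1976} and \citet{gp1982}. Equating a round's progress with the mean squared change in the forecast is a standard device in this area, used for example by \citet{aaronson2005} and \citet{kearns2026}. \citet[Remark~C.2]{shi2026} mention this identity, and the increment $\alpha_kS_k$, when discussing variants of their protocol. They do not use the identity to prove their theorem, and we know of no proof of that theorem other than theirs.

\paragraph{Random walks.}
Flipping $b_{k+1}$ reflects the walk $m_0,\ldots,m_K$ after time $k$, so our pairing is a form of the reflection principle \citep[Chapter~III]{feller1968}. \citet{collevecchio2016} study walks whose steps are prefix parities, and note that these steps are independent. That fact offers another way to evaluate the double sum in the original proof. It still requires the decomposition around $p^\star$ and a separate argument for the posterior, since the speaker sees future information such as $b_{k+2}=S_{k+1}S_{k+2}$. Our Proposition~\ref{prop:weights} adapts two other facts from their paper: the position of a simple walk determines the product of its steps (their Proposition~1), and iterated prefix products have an explicit form (their Section~3).

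\paragraph{Limits of restricted messages.}
The stalling in Theorem~\ref{thm:action} resembles an informational cascade \citep{bhw1992}. \citet{bedaywi2026} give games in which agents agree at once on a poor action although a short, good protocol exists. \citet{chu2026} study tasks on which local probability reports also lose information. Our concern is only the chained-parity separation and its proof.

\section{Proofs for Section~\ref{sec:separation}}\label{app:separation}

A function of $b$ \emph{ignores} $b_i$ if flipping $b_i$ never changes its value. By convention, every function ignores $b_{K+1}$.

\begin{lemma}[One flip]\label{lem:flip}
If a function $Z$ of $b$ ignores $b_{k+1}$ and determines $m_k$, then $\E[a^\star\mid Z]=m_k$.
\end{lemma}

\begin{proof}
We must average $p^\star$ over an event $\{Z=z\}$, on which $m_k$ is constant. If $k=K$, then $p^\star=m_k$. Otherwise, flipping $b_{k+1}$ splits the event into pairs of equally likely strings. The flip fixes $S_1,\ldots,S_k$ and negates $S_{k+1},\ldots,S_K$, so $p^\star$ averages to $m_k$ on each pair.
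\end{proof}

\subsection{Proof of Theorem~\ref{thm:prob}}

\begin{proof}
By definition $p_0=m_0$. Suppose $p_{k-1}=m_{k-1}$, so the speaker's view is $V=(x_{\sigma(k)},m_{k-1})$. This view ignores $b_{k+1}$, which belongs to the other agent and does not occur in $m_{k-1}$. It contains $b_k$ and, by Assumption~\ref{ass:distinct}, determines $S_{k-1}$. Hence it determines $S_k$ and $m_k=m_{k-1}+\alpha_kS_k$, and Lemma~\ref{lem:flip} gives $p_k=m_k$.

Given $V$, the label has mean $p_k$, and $p_{k-1}$ is a constant at distance $\alpha_k$ from that mean. By~\eqref{eq:shift},
\[
\E[(a^\star-p_{k-1})^2\mid V]=\E[(a^\star-p_k)^2\mid V]+\alpha_k^2.
\]
Taking expectations gives $L(p_{k-1})-L(p_k)=\alpha_k^2$. Since $p_K=m_K=p^\star$, summing over the rounds after $k$ gives $L(p_k)-L(p^\star)=\sum_{j>k}\alpha_j^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:action}}

\begin{proof}
Suppose all messages before round $k$, if any, equal $\mathbf 1\{b_1=+1\}$. If Alice speaks, her information is $x_A$, which ignores $b_2$ and determines $m_1$. If Bob speaks, then $k\ge2$ and his information is $(x_B,b_1)$, which ignores $b_3$ and determines $m_2$. By Lemma~\ref{lem:flip}, $b_1(\tilde p_k-\tfrac12)$ equals $\alpha_1$ or $\alpha_1+\alpha_2b_2$, respectively. Both are positive, so $\hat a_k=\mathbf 1\{b_1=+1\}$ as well.

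For the stated weights, $b_1(p^\star-\tfrac12)=0.20+b_2(0.15+0.10\,b_3)$. This is negative when $(b_2,b_3)=(-1,+1)$ and positive in the other three cases, so $\Pr(\hat a_k\ne h^\star)=1/4$.
\end{proof}

\section{Proof for Section~\ref{sec:calibration}}\label{app:calibration}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Let $V=(x_{\sigma(k)},p_{k-1})$, so that $p_k=\E[a^\star\mid V]$. If $W$ is a function of $V$ that determines $p_k$, the tower property gives
\[
\E[a^\star\mid W]=\E[p_k\mid W]=p_k.
\]
This applies to $W=Z$, because~\eqref{eq:bias} can be solved for $p_k$ when $c>0$. By strict properness, $p_k$ is then the unique best forecast at each value of $Z$. The class contains this predictor, so $g_k(Z)=p_k$. Taking $W=(p_k,p_{k-1})$ gives the calibration identity. The next speaker now receives exactly $p_k$, and the remaining claims follow by induction and Theorem~\ref{thm:prob}.
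\end{proof}

\section{Proof for Section~\ref{sec:weights}}\label{app:weights}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
The proof of Theorem~\ref{thm:prob} uses Assumption~\ref{ass:distinct} only to obtain~\eqref{eq:decode}, so that condition is sufficient. Conversely, suppose $p_k=m_k$ for all $k$. Then $(x_{\sigma(k)},m_{k-1})$ determines both $p_{k-1}$ and $p_k$, and hence $S_k=(p_k-p_{k-1})/\alpha_k$.

Now let $\alpha_j=n_j\delta$ with every $n_j$ odd. The value of $m_{k-1}$ determines the integer
\[
N:=\frac{1}{2\delta}\Big(\frac12+\sum_{j=1}^{k-1}\alpha_j-m_{k-1}\Big)=\sum_{j<k:\;S_j=-1}n_j,
\]
and $(-1)^N=S_1\cdots S_{k-1}$ because the $n_j$ are odd. For $i\le k$, the bit $b_i$ occurs $k-i+1$ times in $S_1\cdots S_k$, so this product equals $b_kb_{k-2}b_{k-4}\cdots$, taken over positive indices. Therefore
\[
S_k=(-1)^N\,b_kb_{k-2}b_{k-4}\cdots,
\]
and every bit on the right belongs to the round-$k$ speaker.
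\end{proof}

\section{Limitations}

Like the original separation, our argument concerns exact posteriors and independent fair bits. The decoding in Proposition~\ref{prop:weights} relies on the arithmetic of the weights, and we do not analyze noisy messages. Theorem~\ref{thm:cal} describes the population optimum and gives no finite-sample bound. We do not revisit the experiments of \citet{shi2026} or their analysis of uncorrected reports.

\end{document}
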